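# One Sensor Selection for Every False-Alarm Rate: Tight Bounds for Gaussian Covariance Testing

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The best $k$ sensors for a Neyman-Pearson detector generally depend on the prescribed false-alarm rate. We ask how many sensors must be installed to match the best $k$ at all rates at once. For two Gaussian hypotheses with equal means, the worst-case answer is exactly $2k^2$, however many candidates there are. Suppose further that the covariances are within a factor $\kappa\ge2$ of each other, and that only operating points with both error probabilities at most $1/2$ must be matched. The answer is then $\Theta(k\min\{k,\log\kappa\})$, and the lower bound holds with a white null hypothesis. The $O(k\log\kappa)$ bound is attained by a greedy algorithm based on the Kullback-Leibler distance, with a guarantee on the exact miss probability. Its steps search over $k$-subsets, and no polynomial-time algorithm gives the same guarantee unless P = NP. When both the means and the covariances differ, every candidate may be needed, even for $k=1$.**

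## I. INTRODUCTION

Sensors are usually installed once, while the threshold of the detector that uses them can be retuned at any time. A selection that is optimal at one false-alarm rate need not be optimal at another. A designer who does not know the future rate may therefore wish to install extra sensors, so that no selection within the original budget would have done better at any rate. We call such a selection *universal*, and we determine how large it must be. We first review the closest work.

In [1], Ye and Sundaram show that minimizing the miss probability at a given false-alarm rate is NP-hard. They then pass to a Kullback-Leibler (KL) surrogate, in which the rate no longer appears, and bound the KL distance attained by the greedy algorithm when the null covariance is diagonal. Our question is what it costs to remove the rate while keeping the original objective. In their hardness instances it costs nothing. The two covariances are equal there, so a single quadratic form ranks the selections at every rate (see also [2]). The question becomes substantial when the covariances differ.

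Surrogates are also studied in [3]–[5]. The authors of [3] observe numerically that the KL and Chernoff distances favor different parts of the receiver operating characteristic. In [4], the selections for independent sensors are optimal in terms of error exponents. Here, the sensors may be arbitrarily correlated, and we compare exact error probabilities from one observation.

Three ideas that we use come from elsewhere. Generalized eigenvalues were used in [6] to choose unrestricted linear observables of Gaussian signals. Spending extra resources to serve many objectives at once appears in [7], [8], which give approximate guarantees for families of norms. Greedy coverage is classical [9]. To our knowledge, the size of universal sensor selections has not been studied.

We make three contributions, all for Gaussian hypotheses and unit sensor costs. First, with equal means, $2k^2$ sensors always suffice and are sometimes necessary. For general means, no bound in terms of $k$ exists. Second, with equal means and covariances within a factor $\kappa\ge 2$, a greedy algorithm over $k$-subsets finds $O(k\log\kappa)$ sensors that match the optimum wherever both error probabilities are at most $1/2$. Third, we show that the smaller of these two bounds has the correct order for all $k$ and $\kappa$.

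### A. Notation and terminology

The symbols $Z,Z_1,Z_2,\dots$ denote independent standard normal variables, and $E$ denotes an independent exponential variable with mean one. Probability under hypothesis $H_i$ is written $P_i$. The $i$th standard basis vector is $e_i$, and $\preceq$ is the positive semidefinite order. The principal submatrix of $\Sigma$ indexed by $S$ is $\Sigma(S)$. A *$k$-set* is a set of at most $k$ sensors.

## II. PROBLEM FORMULATION

There are $n$ candidate sensors, each giving one real measurement. The measurement vector satisfies
$$H_0:X\sim\mathcal N(\theta_0,\Sigma_0),\qquad H_1:X\sim\mathcal N(\theta_1,\Sigma_1),$$
where $\Sigma_0,\Sigma_1$ are positive definite. For a selection $S$, let $\beta_S(\alpha)$ be the smallest miss probability of a test that uses $S$ and has false-alarm probability at most $\alpha$. The optimal value of the problem in [1], with unit costs and budget $k\ge1$, is
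$$\beta_k^*(\alpha)\triangleq\min_{|S|\le k}\beta_S(\alpha).$$

*Definition 1:* A selection $U$ is *strongly $k$-universal* if $\beta_U(\alpha)\le\beta_k^*(\alpha)$ for all $\alpha\in(0,1)$. It is *$k$-universal* if this holds for all $\alpha\in(0,\frac12]$ with $\beta_k^*(\alpha)\le\frac12$. □

*Problem 1:* Determine the size of the smallest (strongly) $k$-universal selection, in the worst case over a given class of instances. □

We study Problem 1 mainly under the following assumption.

*Assumption 1:* The means are equal. Without loss of generality, $\theta_0=\theta_1=0$. □

## III. SIZE AND COMPLEXITY OF UNIVERSAL SELECTIONS

For a positive vector $z$, let $\beta(\alpha;z)$ be the optimal miss probability for testing $\mathcal N(0,I)$ against $\mathcal N(0,\operatorname{diag}z)$. It is continuous in $z$, since the null is fixed and the alternative is continuous in total variation.

Let $\lambda_1\ge\dots\ge\lambda_{|S|}$ be the eigenvalues of $\Sigma_0(S)^{-1}\Sigma_1(S)$, which we call the eigenvalues of $S$. Under Assumption 1, a linear change to *canonical coordinates* gives $\beta_S(\alpha)=\beta(\alpha;\lambda)$. Define the *profile* $z(S)\in\mathbb R^{2k}$ by
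$$z_j(S)\triangleq\max\{1,\lambda_j\},\qquad z_{-j}(S)\triangleq\min\{1,\lambda_{|S|+1-j}\},\qquad 1\le j\le k,$$
with both entries equal to $1$ if $j>|S|$. Write $z\sqsubseteq z'$ if each $z_j$ lies between $1$ and $z'_j$, endpoints included.

*Lemma 1:* Under Assumption 1, the following hold.

(a) If $S\subseteq U$, then $z(S)\sqsubseteq z(U)$.

(b) If $z\sqsubseteq z'$, then $\beta(\alpha;z')\le\beta(\alpha;z)$.

(c) $\beta_U(\alpha)\le\beta(\alpha;z(U))$, with equality if $|U|\le k$. □

*Proof:* Part (a) is the Courant-Fischer theorem [10] for the quotient $v^T\Sigma_1v/v^T\Sigma_0v$. For (b), replace a coordinate $\xi_j$ by $\sqrt t\,\xi_j+\sqrt{1-t}\,Z_j$, where $t\in[0,1]$. This turns the variances $(1,z'_j)$ into $(1,1+t(z'_j-1))$, so any test for $z$ can be simulated from $z'$. For (c), the entries of $z(U)$ other than $1$ belong to distinct canonical coordinates. If $|U|\le k$, they include every eigenvalue other than $1$. ■

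For lower bounds, suppose that the log-likelihood ratio of $U$ is at most $\ell$ on an event $B$ determined by its measurements. Under $H_1$, a test of level $\alpha$ raises an alarm on $B$ with probability at most $e^\ell\alpha$. Hence
$$\beta_U(\alpha)\ge P_1(B)-e^\ell\alpha.\tag{1}$$

*Theorem 1:* Every instance satisfying Assumption 1 has a strongly $k$-universal selection of at most $2k^2$ sensors. For every $k$, there is such an instance with $2k^2$ sensors in which no proper subset is $k$-universal. □

*Proof:* For each of the $2k$ indices $j$, take a $k$-set maximizing $|z_j(S)-1|$, and let $U$ be their union. Then $z(S)\sqsubseteq z(U)$ for every $k$-set $S$, and Lemma 1 gives the first claim.

For the second claim, choose $\gamma_1>\dots>\gamma_{k+1}=1$ such that
$$\gamma_j-\gamma_{j+1}>\sum_{i<j}(\gamma_i-\gamma_j),\qquad 1\le j\le k.\tag{2}$$
This is possible by choosing the successive gaps in order. Let $x$ be large, let $\tau=x^{\gamma_1/2}$, and let $\Pi_j$ project $\mathbb R^k$ onto its first $j$ coordinates. Let $Y=0$ under $H_0$ and $Y\sim\mathcal N(0,I_k)$ under $H_1$. With independent standard normal vectors $N^j$, set
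$$V^j=x^{\gamma_j/2}\Pi_jY+N^j,\qquad 1\le j\le k.$$
Group $G_j$ consists of the $k$ sensors
$$V^j_i\quad(i\ne j),\qquad V^j_j+\tau\sum_{i\ne j}V^j_i.$$
These groups form the first half of the instance. The second half is an independent copy with the hypotheses exchanged.

Let $U$ omit exactly one sensor, belonging to $G_j$. Put $t=x^{\gamma_{j+1}}$ and $\alpha=e^{-t}$. The full group $G_j$ determines $V^j$. For large $x$, the test that raises an alarm when $\|\Pi_jV^j\|^2>4t$ has level at most $\alpha$. Therefore
$$\beta_{G_j}(\alpha)=O\big(x^{-j(\gamma_j-\gamma_{j+1})/2}\big).\tag{3}$$

The remaining sensors of $G_j$ are equivalent to $QV^j$, where $Q$ projects orthogonally onto the complement of either $e_j$ or $\tau e_j-e_i$ for some $i\ne j$. In both cases $Q_{jj}\le\tau^{-2}$. The eigenvalues of $U$ above $1$ are obtained by adding $1$ to the nonzero eigenvalues of
$$M=x^{\gamma_j}\Pi_jQ\Pi_j+\sum_{l\ne j}x^{\gamma_l}\Pi_l.$$
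The $i$th largest eigenvalue of $M$ is at most its largest Rayleigh quotient on $\operatorname{span}(e_i,\dots,e_k)$. This is at most $kx^{\gamma_i}$ for $i<j$, and at most $kt$ for $i\ge j$. The eigenvalues contributed by the second half lie in $[(1+kx^{\gamma_1})^{-1},1]$.

Let $B$ be the event that every canonical coordinate of $U$ has absolute value at most $\sqrt t/(2k)$. On $B$, the log-likelihood ratio is at most $t/4+O(\log x)$. The eigenvalue bounds and (1) give, for some $c_k>0$,
$$\beta_U(\alpha)\ge c_k\,x^{-\sum_{i<j}(\gamma_i-\gamma_{j+1})/2}-e^{-3t/4+O(\log x)}.$$
By (2) and $t\ge x$, this exceeds (3) for large $x$.

Thus $G_j$ attains a pair of error probabilities in $(0,\frac12]^2$ that no test based on $U$ can match in both entries. This statement is symmetric in the hypotheses, so it also covers omissions from the second half. Every proper subset is contained in one of these finitely many sets $U$, which completes the proof. ■

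Assumption 1 cannot be dropped, even when the null covariance is diagonal as in [1].

*Proposition 1:* For every $n$, there is an instance with unequal means, $\Sigma_0=I_n$ and diagonal $\Sigma_1$ whose only $1$-universal selection contains all $n$ sensors. □

*Proof:* Let $X_j=Z_j$ under $H_0$ and $X_j=x^{3j}(3^{-j}x+Z_j)$ under $H_1$, with $x$ large. Fix $j$ and set $\alpha=P(Z>x^{3j})\le e^{-x^{6j}/2}$. Thresholding $X_j$ at $x^{3j}$ gives
$$\beta_{\{j\}}(\alpha)\le\exp\big(-(9^{-j}/2+o(1))x^2\big).$$
Let $U$ contain all other sensors. Let $B$ be the event that $|X_i|\le x^{3i+1}$ for $i<j$ and $|X_i|\le1$ for $i>j$. Since $\sum_{i>j}9^{-i}\le9^{-j}/8$,
$$P_1(B)\ge\exp\big(-(9^{-j}/16+o(1))x^2\big).$$
On $B$, the log-likelihood ratio is at most $\frac12\sum_{i\ne j}X_i^2\le nx^{6j-4}$. Now (1) gives $\beta_U(\alpha)>\beta_{\{j\}}(\alpha)$ for large $x$. ■

We next record a computational limit, using the standard link between exact cover and sparse regression [11]. We need the following result [12], [13]. For every constant $c>1$, it is NP-hard to distinguish set systems that have an exact cover by a given number $m$ of sets from those in which every cover uses more than $cm$ sets.

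*Proposition 2:* Fix $C\ge1$. Unless P = NP, no polynomial-time algorithm always finds $U$ with $|U|\le Ck$ and $\beta_U(\frac12)\le\beta_k^*(\frac12)$. This holds even under Assumption 1 with $\Sigma_0\preceq\Sigma_1\preceq2\Sigma_0$. □

*Proof:* Take independent standard normal variables $N_0$, $N_A$ for each set $A$, and $\xi_u$ for each element $u$. Let $Y$ be zero under $H_0$ and an independent standard normal variable under $H_1$. Put $k=m+1$ and use the sensors
$$X_0=Y+N_0+2\sum_u\xi_u,\qquad X_A=2\sum_{u\in A}\xi_u+N_A/\sqrt m.$$
Then $\Sigma_0\preceq\Sigma_1\preceq2\Sigma_0$. A selection without $X_0$ is uninformative. Any other selection has one eigenvalue different from $1$, namely $1+1/v$, where $v$ is the null variance of $X_0$ given the other selected sensors. An exact cover by $m$ sets gives $v\le2$, whereas an uncovered element forces $v\ge5$. So if such an exact cover exists, $U$ contains a cover of size at most $2Cm$. ■

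## IV. A GREEDY ALGORITHM

The instance in Theorem 1 has very large variance ratios. We now show that bounded ratios permit universal selections of size linear in $k$.

*Assumption 2:* For a given $\kappa\ge2$, we have $\kappa^{-1}\Sigma_0\preceq\Sigma_1\preceq\kappa\Sigma_0$. □

Each covariance may still be arbitrarily ill-conditioned. The algorithm rests on viewing the KL distance as an area. Let $h(x)\triangleq\frac12(x-1-\log x)$.

*Definition 2:* The *diagram* $D(S)$ is the set of pairs $(j,x)$ with $1\le|j|\le k$ and $x$ in the closed interval between $1$ and $z_j(S)$. The measure $\nu$ has density $|h'(x)|$ on each row $j$. □

For a $k$-set, the KL distance used in [1] is $\sum_jh(z_j(S))=\nu(D(S))$. It need not be submodular in the sensors [3]. However, the area of a union of diagrams is a coverage function, and by Lemma 1(a) that union lies in the diagram of the combined selection.

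To convert area into miss probability, fix $\alpha\in(0,1)$ and a positive vector $z\ne\mathbf 1$, and put $a_j=z_j-1$. The Neyman-Pearson detector decides $H_0$ on
$$A_z=\{\xi:T(\xi)\le r\},\qquad T(\xi)=\sum_j(1-1/z_j)\xi_j^2,$$
where $P_0(T>r)=\alpha$. Under $H_1$, the statistic $T$ has the law of $W=\sum_ja_jZ_j^2$, whose density we denote by $p$. Under $H_0$, it has the law of $\sum_j(a_j/z_j)Z_j^2$, with density $p_0$. The likelihood ratio gives
$$p(w)=c\,e^{w/2}p_0(w),\qquad c=\prod_jz_j^{-1/2}.\tag{4}$$
For $a\ne0$, define
$$g(a)\triangleq\int_0^\infty e^{-u}p(r-2au)\,du=\frac1{2|a|}\int_0^\infty e^{-y/(2|a|)}p(r-y\operatorname{sgn}a)\,dy.\tag{5}$$
This is positive, since $W$ has mass on both sides of $r$.

*Lemma 2:* The function $\beta(\alpha;\cdot)$ is differentiable at every $z\ne\mathbf 1$. If $z_j\ne1$, then
$$\frac{\partial\beta}{\partial z_j}=-2h'(z_j)\,g(z_j-1).\tag{6}$$
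□

*Proof:* Write $Q_z=\mathcal N(0,\operatorname{diag}z)$. Optimality of the two detectors gives
$$(Q_{z'}-Q_z)(A_{z'})\le\beta(\alpha;z')-\beta(\alpha;z)\le(Q_{z'}-Q_z)(A_z).$$
The density of $Q_z$ is differentiable in $z$ as an element of $L^1$. The null distribution function of $T$ is continuous and strictly increasing on its support, which is an interval. Hence $r$ is continuous in $z$, and $1_{A_{z'}}\to1_{A_z}$ almost everywhere as $z'\to z$. The two bounds thus have the same first-order expansion, and
$$\frac{\partial\beta}{\partial z_j}=\frac{\mathbb E[(Z_j^2-1)1_{\{W\le r\}}]}{2z_j}=\frac{P(W+2a_jE\le r)-P(W\le r)}{2z_j}.$$
The last step holds because weighting the $\chi_1^2$ law by its argument gives the $\chi_3^2$ law, which is that of $Z^2+2E$. By (5), the last numerator is $-2a_jg(a_j)$. Since $h'(z_j)=a_j/(2z_j)$, this proves (6). ■

Thus $2g(x-1)$ is the rate at which KL area at height $x$ reduces the miss probability. We will show that this rate varies by only a constant factor within each *band*
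$$I_q=[2^{q-1},2^q],\qquad I_{-q}=[2^{-q},2^{1-q}],\qquad q\ge1.$$
We need the following density estimate, which is proved in the Appendix.

*Lemma 3:* There is an absolute constant $C_0\ge1$ with the following property. Let $W=\sum_ja_jZ_j^2$ have real coefficients, at least $65$ of which satisfy $|a_j|\ge b>0$. Then its continuous density satisfies $p\le1/(2b)$, and
$$p(w)\le C_0\,e^{(w'-w)/(4b)}p(w')\tag{7}$$
whenever $w\le w'$ and $P(W\le w')\le\frac34$. □

*Lemma 4:* Let $R=\lceil80C_0^2\rceil$. Suppose that $\alpha\le\frac58$ and $\beta(\alpha;z)\le\frac58$, and let $x,x'\in I_q\setminus\{1\}$. Suppose that at least $65$ entries of $z$ are at least $\max\{x,x'\}$ if $q>0$, or at most $\min\{x,x'\}$ if $q<0$. Then $g(x-1)\le R\,g(x'-1)$. □

*Proof:* First let $q>0$, and let $a\le b$ be the numbers $x-1,x'-1$ in increasing order. Applying (7) with $w=r-2bu$ and $w'=r-au$ gives
$$g(b)\le C_0\int_0^\infty e^{-u/2}p(r-au)\,du=2C_0\,g(a).$$
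We next bound $g(a)$ by $g(b)$. If $q\ge2$, then $b\le3a$. Since $ag(a)\le bg(b)$ by (5), we obtain $g(a)\le3g(b)$.

If $q=1$, then $b\le1$. Applying (7) with $w=r-2au$ and $w'=r$ gives $g(a)\le2C_0p(r)$. Under $H_0$, at least $65$ coefficients of $T$ are at least $b/2$, so $p_0\le1/b$. For $0\le y\le b/8$, it follows that $P_0(T\ge r-y)\le\frac34$. Lemma 3, applied to $-T$ under $H_0$ with parameter $b/2$, now yields
$$p_0(r)\le C_0e^{y/(2b)}p_0(r-y).$$
By (4), we have $p(r)\le C_0e^{1/8}p(r-y)$ for these $y$. Therefore
$$g(b)\ge(1-e^{-1/16})\frac{p(r)}{C_0e^{1/8}}\ge\frac{p(r)}{20C_0}\ge\frac{g(a)}{40C_0^2}.$$
This proves the claim for $q>0$ with constant $40C_0^2$.

For $q<0$, exchange the hypotheses and rescale. This replaces each $z_j$ by $1/z_j$ and $(T,r)$ by $(-T,-r)$, and it exchanges the two error probabilities. Let $\tilde g$ be the function (5) for the new problem. By (4),
$$g(x-1)=ce^{r/2}\int_0^\infty e^{-xu}p_0\big(r-2(x-1)u\big)\,du=\frac{ce^{r/2}}{x}\,\tilde g(1/x-1).$$
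The first case applies to $\tilde g$, and $x'/x\le2$. ■

*Algorithm 1:* Let $L=\lceil\log_2\kappa\rceil$. For $1\le|q|\le L$, let $B_q=\{(j,x):65<|j|\le k,\ x\in I_q\}$. Return the union $U$ of the $k$-sets picked in the following steps.

1. For each $j$ with $1\le|j|\le\min\{65,k\}$, pick a $k$-set maximizing $|z_j(S)-1|$.
2. For each $q$, pick a $k$-set maximizing the number of rows $j$ with $(j,2^q)\in D(S)$.
3. For each $q$, start with $K_q=\emptyset$ and repeat the following $R+1$ times. Pick a $k$-set maximizing $\nu\big((D(S)\cap B_q)\setminus K_q\big)$, and add $D(S)\cap B_q$ to $K_q$. □

*Theorem 2:* Under Assumptions 1 and 2, Algorithm 1 returns a $k$-universal selection of at most $k\big(130+2L(R+2)\big)=O(k\log\kappa)$ sensors. □

*Proof:* The size bound follows by counting the picked sets. Fix $\alpha\le\frac12$ and a $k$-set $S$ with $\beta_S(\alpha)\le\frac12$. By Lemma 1(c), it suffices to move from $z(S)$ to $z(U)$ without increasing $\beta(\alpha;\cdot)$.

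We first compare the areas gained and lost in each band:
$$\Gamma_q=\nu\big(B_q\cap(D(U)\setminus D(S))\big),\qquad\Lambda_q=\nu\big(B_q\cap(D(S)\setminus D(U))\big).$$
Let $\delta_1\ge\dots\ge\delta_{R+1}$ be the increments of $\nu(K_q)$ in Step 3. The final set $K_q$ lies in $D(U)$. The greedy rule gives $\nu(D(S)\cap B_q)\le\delta_1$ and $\Lambda_q\le\delta_{R+1}$. Hence
$$\Gamma_q\ge\nu(K_q)-\delta_1\ge R\delta_{R+1}\ge R\Lambda_q.\tag{8}$$

Next, every coordinate that must move toward $1$ stays within one band. Indeed, let $j>0$ and $z_j(U)<z_j(S)\in(2^{q-1},2^q]$. Then $z_j(U)\ge2^{q-1}$. This is immediate for $q=1$, and follows from Step 2 and Lemma 1(a) for $q\ge2$. Negative indices are symmetric.

We now construct the path. First replace $z_j(S)$ by $z_j(U)$ for $|j|\le65$. By Step 1 and Lemma 1, this does not increase $\beta$. Then process the bands in the order $1,\dots,L,-1,\dots,-L$. In stage $q$, each coordinate with $|j|>65$ traverses the part of its segment from $z_j(S)$ to $z_j(U)$ that lies in $I_q$, if that part has positive length. The coordinates move simultaneously, with each $h(z_j(t))$ affine in $t\in[0,1]$. The stages join continuously, because coordinates moving away from $1$ meet the bands in this order and the others move in only one stage.

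In stage $q$, the positive slopes of the functions $h(z_j(t))$ sum to $\Gamma_q$, and the negative slopes sum to $-\Lambda_q$. If $q>0$, every moving coordinate satisfies
$$z_j(t)\le\max\{z_j(S),z_j(U)\}\le z_{65}(U)\le\dots\le z_1(U).$$
The symmetric statement holds for $q<0$. So for $0<t<1$, Lemma 4 applies to every pair of moving coordinates as long as $\beta\le\frac58$. Let $g_{\min}$ be the least value of $g(z_j(t)-1)$ among them. Then (6) and (8) give
$$\frac{d}{dt}\beta(\alpha;z(t))\le-2g_{\min}(\Gamma_q-R\Lambda_q)\le0.$$
Since $\beta$ is continuous and starts at a value at most $\frac12$, it never reaches $\frac58$ and is nonincreasing throughout. ■

*Remark 1:* The guarantee in [1] uses $k$ sensors, takes polynomial time and allows unequal means. It concerns a fraction of the optimal KL distance when $\Sigma_0$ is diagonal. Theorem 2 allows any $\Sigma_0$ and matches the optimal miss probability itself, at the cost of more sensors. Algorithm 1 examines $O(n^k)$ subsets, and Proposition 2 rules out a polynomial-time replacement unless P = NP. We have not optimized the constants, which are large. □

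## V. A MATCHING LOWER BOUND

We will use the following consequence of polar coordinates. If $a,a'\ge b>0$, then
$$aZ_1^2+a'Z_2^2\overset{d}{=}2AE,\quad\text{where }A\ge b\text{ is independent of }E.\tag{9}$$
Consequently, if a sum $\sum_ja_jZ_j^2$ has two coefficients that are at least $b$, its density $p$ satisfies $p\le1/(2b)$, and $e^{w/(2b)}p(w)$ is nondecreasing. Both properties hold for $2AE$ given $A$, and both survive mixing and convolution.

*Theorem 3:* There is an absolute constant $c_0>0$ such that, for all $k\ge1$ and $\kappa\ge2$, some zero-mean instance with $\Sigma_0=I\preceq\Sigma_1\preceq\kappa I$ requires at least $c_0k\min\{k,\log\kappa\}$ sensors in every $k$-universal selection. Hence, under Assumptions 1 and 2, the worst-case size of a smallest $k$-universal selection is $\Theta(k\min\{k,\log\kappa\})$. □

*Proof:* The upper bound follows from Theorems 1 and 2. Let $m=\min\{\lfloor k/2\rfloor,\lfloor\frac14\log_2\kappa\rfloor\}$. If $m<4$, take $n=k$ and $\Sigma_1=2I$. By Lemmas 1 and 2, all $k$ sensors are needed at $\alpha=\frac12$, which suffices. Assume from now on that $m\ge4$.

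Let $Y_1,\dots,Y_m$ be zero under $H_0$ and independent standard normal variables under $H_1$. Put $a_i=m4^i$. Level $i$ has one *strong* sensor observing $\sqrt{a_i}\,Y_i$ and $k-m$ *weak* sensors observing $\sqrt{\eta2^{-i}a_i}\,Y_i$. Every sensor has independent standard normal noise, and $\eta\in(0,1/k]$ is small. The largest eigenvalue is at most $1+2m4^m\le\kappa$. Let $S_l$ be the $k$-set containing all strong sensors and the weak sensors of level $l$.

We expand around the vector $z$ with $z_i=1+a_i$. Let $F$ be the distribution function of $W=\sum_ia_iZ_i^2$. Marginals of log-concave functions are log-concave [14], and the set $\{(\xi,r):\sum_ia_i\xi_i^2\le r\}$ is convex. Thus $F$ is log-concave.

Fix $l\le m-2$, and put $b=a_{m-1}\ge4a_l$. The continuous function $p/F$ decreases from $\infty$ to $0$ on $(0,\infty)$, so we can choose $r$ with
$$F(r)=a_l\,p(r).$$
By (9), we have $F(r)\le a_l/(2b)\le\frac18$. Also $F(r)\le re^{r/(2b)}p(r)$, which forces $r\ge a_l/2\ge2m$. The null mean of $T$ is at most $m$, so $\alpha_l\triangleq P_0(T>r)\le\frac12$ by Markov's inequality. Every $k$-universal selection must therefore match $S_l$ at $\alpha_l$.

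Set $J_i=2a_ig(a_i)=\int_0^\infty e^{-y/(2a_i)}p(r-y)\,dy$. Clearly $J_i\le F(r)$. Since $p(r-y)\le e^{y/(2b)}p(r)$,
$$J_i\le3a_ip(r)=3\cdot4^{i-l}F(r)\qquad(i\le l).$$
Log-concavity gives $F(r-a_l)\le F(r)/e$, so
$$J_l\ge e^{-1/2}\big(F(r)-F(r-a_l)\big)\ge F(r)/3.$$
Define $w_i=-2^{-i}a_i\,\partial\beta(\alpha_l;z)/\partial z_i$. By (6), $w_i$ lies between $2^{-i}J_i/4$ and $2^{-i}J_i/2$. Consequently,
$$0<w_i\le18\cdot2^{-|i-l|}w_l.\tag{10}$$

Suppose that $U$ omits a strong sensor. As $\eta\to0$, its miss probability tends to a value strictly above $\beta(\alpha_l;z)$, by Lemmas 1 and 2. It therefore fails to match $S_l$ for small $\eta$. If $U$ contains all strong sensors and $n_i$ weak sensors of level $i$, then
$$\beta_U(\alpha_l)=\beta(\alpha_l;z)-\eta\sum_in_iw_i+o(\eta).$$
There are finitely many pairs $(U,l)$. So for sufficiently small $\eta$, every $k$-universal $U$ satisfies $\sum_in_iw_i\ge(k-m)w_l$ for each $l\le m-2$. By (10),
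$$18\sum_in_i2^{-|i-l|}\ge k-m.$$
Summing over $l$ gives $54|U|\ge(m-2)(k-m)\ge mk/4$. ■

*Remark 2:* Theorem 3 concerns exact matching. The differences in miss probability in its construction are small, and it makes no claim about selections that are allowed a tolerance. □

## VI. CONCLUSIONS

We determined the cost of selecting Gaussian sensors before the false-alarm rate is known. With equal means, the worst case requires exactly $2k^2$ sensors. When the covariances are also within a factor $\kappa$ and both error probabilities are at most $1/2$, it requires $\Theta(k\min\{k,\log\kappa\})$. The link to the KL distance is that, within each band of eigenvalues, KL area and miss probability can be traded at a rate that is uniform up to a constant. The corresponding questions for unequal means under Assumption 2, and for unequal sensor costs, remain open.

## APPENDIX

*Proof of Lemma 3:* The characteristic function of $W$ is integrable, so $p$ is continuous. Two of the $65$ coefficients have the same sign, and (9), applied to $W$ or $-W$, gives $p\le1/(2b)$. We prove (7) in two cases.

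*Case 1: some coefficient, say $a_1$, is at least $4b$.* Let $f(u)\propto u^{-1/2}e^{-u/(2a_1)}1_{\{u>0\}}$ be the density of $a_1Z_1^2$, and let $\psi(w)=\frac1b\int_{w-b}^wf(u)\,du$. The function $\psi$ is nondecreasing on $(-\infty,b]$. For $w\ge b$,
$$f(w)\le\psi(w)\le2e^{1/8}f(w)\le3f(w).$$
For $w\ge b$ and $y\ge0$,
$$\frac{f(w)}{f(w+y)}\le(1+y/b)^{1/2}e^{y/(8b)}\le2e^{y/(4b)}.$$
Together, these bounds give $\psi(w)\le6e^{y/(4b)}\psi(w+y)$ for all real $w$ and all $y\ge0$.

Choose two other coefficients of the same sign and of magnitude at least $b$. By (9), their contribution is $\pm2AE$. Given $A$, the quotient and remainder of this variable modulo $b$ are independent, and the remainder has a density between $e^{-1/2}/b$ and $e^{1/2}/b$ on $[0,b)$. Let $V$ be $W$ minus this remainder and minus $a_1Z_1^2$. Then $p(w)$ is within a factor $e^{1/2}$ of $\mathbb E\,\psi(w-V)$. This proves (7) with constant $6e$.

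*Case 2: every coefficient is less than $4b$.* Real multiples of gamma variables are self-decomposable, as are their independent sums. Every self-decomposable law on $\mathbb R$ is unimodal [15]. If $w'$ is at most a mode, then $p(w)\le p(w')$. We may therefore assume that $p$ is nonincreasing on $[w',\infty)$.

Write $W=-dZ^2+V$, where $-d$ is the most negative coefficient, or $d=0$ if none is negative. Let $v^2$ be the sum of the squared coefficients of $V$. Since $v\ge8b$, all positive coefficients are less than $v/2$.

We claim that $p\le1/v$. If $V$ has a coefficient at most $-v/2$, then so does the term $-dZ^2$, and (9) applies. Otherwise, all coefficients of $V$ have magnitude at most $v/2$. Concavity of the logarithm then gives
$$|\mathbb Ee^{\mathrm itV}|=\prod_j(1+4a_j^2t^2)^{-1/4}\le(1+v^2t^2)^{-1},$$
where the product runs over the coefficients of $V$. Fourier inversion proves the claim.

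Put $\sigma^2=d^2+v^2$, so that $W$ has variance $2\sigma^2$. By Chebyshev's inequality, an interval of length $8\sigma$ has probability at least $\frac78$. Its part to the right of $w'$ has probability at least $\frac18$. Hence $p(w')\ge1/(64\sigma)$, and
$$p(w)\le64(\sigma/v)\,p(w').\tag{11}$$

It remains to bound $\sigma/v$. If $d>0$, the variable $W'=(W-\mathbb EV)/d$ differs from $-Z^2$ by a centered variable of variance $2v^2/d^2$. So there is an absolute $\varepsilon>0$ such that, if $v<\varepsilon d$, the distribution functions of $W'$ and $-Z^2$ differ by at most $0.01$ everywhere. The latter function takes the values $0.777\ldots$, $0.841\ldots$ and $1$ at $-0.08$, $-0.04$ and $0$.

Suppose that $v<\varepsilon d$. Then $P(W'\le-0.08)>\frac34$, so the density of $W'$ is nonincreasing on $[-0.08,\infty)$. Yet $[-0.08,-0.04]$ has probability less than $0.09$, while $[-0.04,0]$ has probability greater than $0.13$. This is a contradiction. Thus $\sigma/v\le\sqrt{1+\varepsilon^{-2}}$, and (11) completes the proof. ■
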